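\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\check x}
\newcommand{\hx}{\hat x}
\newcommand{\Oh}{\mathcal O}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\model}{\lozenge_{\cx}^{\hx}F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{A Short Proof of Third Order Local Accuracy\\ for the Generalized Trapezoidal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of a theorem of Griewank, Hasenfelder, Radons and Streubel. It states that, for a right hand side composed of absolute values and Lipschitz continuously differentiable elementals, a small step of the generalized trapezoidal rule is the fixed point of a contraction and has an error of order three. We observe that near any fixed starting point the generalized rule is identical to the classical one. The theorem then follows from a one-sided Taylor expansion, without any approximation or stability estimate for piecewise linearizations. The constants of this proof depend on the starting point. A second short argument, also self-contained, gives constants that are uniform on compact sets, and hence global convergence of order two.
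\end{abstract}

\noindent{\bf Keywords} Algorithmic Differentiation, Secant Linearization, Nonsmooth ODE, Trapezoidal Rule, Local Error

\section{Introduction}
Differential equations that model switches or contacts often contain absolute values, minima or maxima. We are concerned with initial value problems
\begin{equation}\label{ivp}
\dot x(t)=F(x(t)),\qquad x(0)=\cx\,,
\end{equation}
where $F$ is given by a finite program made up of smooth operations and the absolute value. For such problems Griewank \cite{Gri13} proposed generalized midpoint and trapezoidal rules, which integrate a piecewise linear model of $F$ exactly along the chord of the step, and he analyzed the first of them. For the second, solvability of the implicit equation and a local error of order three form the main theorem of Griewank, Hasenfelder, Radons and Streubel \cite[Theorem 3.1]{GHRS17}. Our comparisons refer to that preprint; a journal version is \cite{GHRLS18}.

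The proof in \cite{GHRS17} imports three estimates from \cite[Prop.~3.2]{GSLRH17}, which it cites as Proposition 4.2: Lipschitz continuity of the model in its argument, Lipschitz continuity in its development points, and a bilinear bound for its error. It combines them with an interpolation estimate obtained from Rolle's theorem and with the Lipschitz inverse of the implicit equation.

Our main point is that the theorem needs none of these. An argument of an absolute value is either zero at the starting point or keeps its sign nearby. In neither case does it have opposite signs at the two ends of a short step, so the model is \textbf{affine} on the chord. We obtain the following.
\begin{itemize}
\item The theorem is proved as stated, for a fixed starting point, by identifying the generalized rule with the classical one.
\item The earlier proof also yields constants that are locally uniform in the starting point, which the identification cannot do. We prove this stronger form separately, replacing the imported estimates by one identity between mean gradients.
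\end{itemize}

Related ideas are known. It was shown in \cite{Gri13} that the tangent model is positively homogeneous near its base point, and that the generalized rule is the classical one for smooth programs. Our identification combines these two observations in the secant setting. Propagating Taylor expansions through absolute values goes back to \cite{Gri13} and is carried to higher order in \cite{GST20}. Beyond calculus, we use only the theorems of Banach and Picard--Lindel\"of and, for the global error, Gronwall's inequality.

\subsection*{Content and Structure}
Section 2 recalls the secant model. Section 3 contains the rule and the complete proof of the theorem. Uniform constants are the subject of Section 4, and Section 5 closes with some remarks.

\section{Piecewise Linear Model}
We work in the setting of \cite{Gri13,GHRS17}.

\begin{defi}
A function $F:\mathcal D\to\R^n$ on an open set $\mathcal D\subseteq\R^n$ is {\bf composite piecewise differentiable} if its components occur in a finite list of functions $v_i:\mathcal D\to\R$, each of which is
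\begin{itemize}
\item a coordinate or a constant,
\item the absolute value $v_i=|v_j|$ of an earlier entry, or
\item a smooth elemental $v_i=\varphi(u)$ of one or two earlier entries, collected in $u$. Here $\varphi$ is a sum, a difference, a product, or a univariate function with a locally Lipschitz derivative on an open set containing $u(\mathcal D)$.
\end{itemize}
\end{defi}

Quotients are formed with the reciprocal. All $v_i$, and thus $F$, are locally Lipschitz, being compositions of locally Lipschitz functions.

Fix development points $\cx,\hx\in\mathcal D$. For any entry $v$ write $\check v=v(\cx)$, $\hat v=v(\hx)$ and $\mathring v=(\check v+\hat v)/2$. The {\bf secant model} assigns to each $y\in\R^n$ values $w_i$ as follows. Coordinates and constants are evaluated at $y$, and
\begin{equation}\label{rules}
\begin{array}{ll}
w_i=|w_j| & \text{for } v_i=|v_j|\,,\\[2pt]
w_i=\mathring v_i+c\cdot(\omega-\mathring u) & \text{for } v_i=\varphi(u)\,,
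\end{array}
\end{equation}
where $\omega$ collects the model values of the entries in $u$. The slope is $c=(1,\pm1)$ for $v_j\pm v_k$ and $c=(\mathring v_k,\mathring v_j)$ for $v_jv_k$. For univariate $\varphi$ it is $(\hat v_i-\check v_i)/(\hat u-\check u)$, or $\varphi'(\check u)$ if $\hat u=\check u$. The model values of the components of $F$ form the vector $\model(y)$. These are the propagation rules of \cite{GHRS17,GSLRH17}, written for $w_i=\mathring v_i+\Delta v_i$.

In every case $\hat v_i-\check v_i=c\cdot(\hat u-\check u)$, so the second rule reads
\begin{equation}\label{affine}
w_i=\check v_i+c\cdot(\omega-\check u)\,.
\end{equation}
Thus $\varphi$ is replaced by an affine map that agrees with it at $\check u$ and at $\hat u$.

We use the maximum norm, and $B_\rho(p)$ is the closed ball of radius $\rho$ about $p$.

\section{Generalized trapezoidal rule}
A step of size $h>0$ from $\cx$ is a solution $\hx$ of
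\begin{equation}\label{rule}
\hx=\cx+hG(\cx,\hx),\qquad
G(\cx,\hx)=\int_0^1\model\bigl(\cx+s(\hx-\cx)\bigr)\,\mathrm ds\,.
\end{equation}
The substitution $s=t+\frac12$ gives the centered form used in \cite{GHRS17}. As there, we move the starting point to the origin and write $G(x)=G(0,x)$.

\subsection*{Convergence results}

\begin{theorem}[{\cite[Theorem 3.1]{GHRS17}}]\label{main}
Let $F$ be composite piecewise differentiable on an open neighborhood $\mathcal D$ of $\cx=0$. There exist a ball $B_\rho(0)\subset\mathcal D$, $\rho>0$, and $\bar h>0$ such that $hG$ is a contraction of $B_\rho(0)$ into itself whenever $0<h<\bar h$. Its unique fixed point $x_h$ and the solution $x(t)$ of \eqref{ivp} satisfy
\[x_h-x(h)=\Oh(h^3)\,.\]
\end{theorem}

\begin{proof}
Choose $B=B_\rho(0)\subset\mathcal D$ so small that every $v_j$ with $v_j(0)\ne0$ keeps its sign on $B$. Then $v_j(0)\,v_j(x)\ge0$ for all $j$ and all $x\in B$.

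\smallskip
\emph{The map $G$.} Let $x\in B$ and $s\in[0,1]$. We claim that the model developed at $0$ and $x$ takes at $y=sx$ the values
\[w_i=(1-s)\,v_i(0)+s\,v_i(x)\,.\]
This is true for coordinates and constants. It passes through a smooth elemental, whose replacement \eqref{affine} is affine and exact at both ends. It passes through $v_i=|v_j|$ because $\abs$ is affine between $v_j(0)$ and $v_j(x)$. Integration over $s$ gives
\begin{equation}\label{classical}
G(x)=\tfrac12\bigl(F(0)+F(x)\bigr)\qquad\text{for all }x\in B\,.
\end{equation}
Let $M>0$ be a bound and $L>0$ a Lipschitz constant for $F$ on $B$. For $h<\bar h:=\min(\rho/M,1/L)$ the map $hG$ sends $B$ into itself with Lipschitz constant at most $\frac12$. Banach's theorem provides $x_h$.

\smallskip
\emph{The error.} For $0\le t\le\bar h$ the solution exists and $\norm{x(t)}\le Mt\le\rho$. Hence $\dot x(t)=F(0)+\Oh(t)$ and $x(t)=tF(0)+\Oh(t^2)$. So the coordinates of $x(t)$ have the form
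\[\alpha+\beta t+\Oh(t^2)\qquad\text{as }t\downarrow0\,.\]
Smooth elementals preserve this form by Taylor's formula. So does $\abs$, since it is Lipschitz and $|\alpha+\beta t|$ is affine for small $t\ge0$. Therefore $F(x(t))=F(0)+tq+\Oh(t^2)$ for some $q\in\R^n$. Integrating, and then using \eqref{classical}, we get
\[x(h)=hF(0)+\tfrac12h^2q+\Oh(h^3)=hG(x(h))+\Oh(h^3)\,.\]
Subtracting this from $x_h=hG(x_h)$ yields
$\norm{x_h-x(h)}\le\frac12\norm{x_h-x(h)}+\Oh(h^3)$, which is the assertion.
\end{proof}

\section{Uniformity in the starting point}
The radius in \eqref{classical} can shrink as the starting point approaches a kink. Take $F(x_1,x_2)=(1,|x_1|)$ and $\cx=(-h/2,0)$. The exact solution and the generalized rule both arrive at $(h/2,h^2/4)$, while the classical rule arrives at $(h/2,h^2/2)$. So the advantage of the generalized rule lies in the uniformity of its error constant, which we now prove independently of Section 3.

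\subsection*{Mean Gradients}
The following lemma is a qualitative part of \cite[Prop.~3.2]{GSLRH17}. We derive it from the classical integral form of a divided difference, familiar from Hadamard's lemma.

\begin{lemma}\label{lem}
Let $F$ be composite piecewise differentiable on $\mathcal D$. Every point of $\mathcal D$ is the center of a ball $U\subset\mathcal D$ such that $(\cx,\hx,y)\mapsto\model(y)$ is Lipschitz on $U^3$ and, for some $\gamma>0$,
\begin{equation}\label{bilinear}
\norm{\model(y)-F(y)}\le\gamma\,\norm{y-\cx}\,\norm{y-\hx}\qquad\text{on }U^3.
\end{equation}
\end{lemma}

\begin{proof}
We prove both properties for each pair $w_i,v_i$ in turn, shrinking $U$ finitely often. They are trivial for coordinates and constants, and $\abs$ preserves them because it is Lipschitz.

Let $v_i=\varphi(u)$. For small $U$ the set $u(U)$ lies in a compact convex subset of the domain of $\varphi$. The mean gradient
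\[c(a,b)=\int_0^1\nabla\varphi\bigl((1-\theta)u(a)+\theta u(b)\bigr)\,\mathrm d\theta\]
is then Lipschitz on $U^2$, and $c(\cx,\hx)$ is the slope in \eqref{affine}. (For a product the gradient is linear, so its mean is its value at $\mathring u$.) Hence $w_i$ is built from bounded Lipschitz functions by sums and products, and is Lipschitz. The fundamental theorem of calculus gives $v_i(y)=\check v_i+c(\cx,y)\cdot(u(y)-\check u)$. Subtracting this from \eqref{affine}, we find
\[w_i-v_i(y)=c(\cx,\hx)\cdot\bigl(\omega-u(y)\bigr)+\bigl(c(\cx,\hx)-c(\cx,y)\bigr)\cdot\bigl(u(y)-u(\cx)\bigr)\,.\]
Both terms are $\Oh(\norm{y-\cx}\norm{y-\hx})$, the first by induction and the second because $c$ and $u$ are Lipschitz.
\end{proof}

\subsection*{Uniform Local Error}

\begin{theorem}\label{uniform}
Let $F$ be composite piecewise differentiable on $\mathcal D$, and let $K\subset\mathcal D$ be compact. There exist $\rho,\bar h,C>0$ such that for all $\cx\in K$ and $0<h<\bar h$ the map $\cx+hG(\cx,\cdot)$ is a contraction of $B_\rho(\cx)\subset\mathcal D$ into itself, and its fixed point $x_h$ satisfies $\norm{x_h-x(h)}\le Ch^3$, where $x(t)$ solves \eqref{ivp}.
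\end{theorem}

\begin{proof}
By compactness there is a $\rho>0$ such that each $B_\rho(\cx)$, $\cx\in K$, lies in one of finitely many balls $U$ from Lemma \ref{lem}. On the corresponding sets $U^3$ the model has a common bound $M>0$, Lipschitz constant $L>0$ and constant $\gamma$. By \eqref{bilinear} we have $F(y)=\lozenge_y^yF(y)$, so $M$ and $L$ also serve for $F$. By \eqref{rule} they serve for $G(\cx,\cdot)$, which proves the contraction property for $h<\bar h:=\min(\rho/M,1/L)$.

Let $z(t)=\cx+tG(\cx,x_h)$ be the chord, so that $z(h)=x_h$. For $0\le t\le h$ both $z(t)$ and $x(t)$ lie in $B_{Mh}(\cx)$. The velocity $\dot x(t)$ is a value of the model on $B_{Mh}(\cx)^3$, and $\dot z$ is an average of such values. Hence $\norm{\dot z-\dot x(t)}\le2LMh$ and $\norm{z(t)-x(t)}\le2LMht$. Now \eqref{rule} and \eqref{ivp} give
\[x_h-x(h)=\int_0^h\bigl[\lozenge_{\cx}^{x_h}F(z(t))-F(z(t))\bigr]+\bigl[F(z(t))-F(x(t))\bigr]\,\mathrm dt\,.\]
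By \eqref{bilinear} the first bracket has norm at most $\gamma M^2t(h-t)$. The second has norm at most $2L^2Mht$. So we may take $C=\gamma M^2/6+L^2M$.
\end{proof}

Global order two follows by the standard accumulation of local errors. Suppose the solution exists in $\mathcal D$ on $[0,T]$. Let $K\subset\mathcal D$ be a compact neighborhood of its trajectory, and let $\Lambda$ be a Lipschitz constant of $F$ on $K+B_\rho(0)$. As long as the numerical iterates stay in $K$, their errors $e_k$ at the times $kh\le T$ satisfy $e_{k+1}\le e^{\Lambda h}e_k+Ch^3$, by Theorem \ref{uniform} and Gronwall's inequality. Since $e_0=0$, this gives $e_k\le CTe^{\Lambda T}h^2$, which in turn keeps the iterates in $K$ for small $h$.

\section{Final Remarks}
By \eqref{classical}, Theorem \ref{main} holds for the classical trapezoidal rule as well. The example in Section 4 shows that Theorem \ref{uniform} does not, so it is the uniform statement that distinguishes the two methods. We have not tried to optimize constants. The explicit recurrences for them in \cite{GSLRH17} remain useful for the error estimator of \cite{GHRS17}, but convergence can be established without them.

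\end{document}
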